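\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Self-Sustained Trading in Portfolio Liquidation Games\\ with Self-Exciting Order Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean-field liquidation game whose players excite, observe and trade against a subcritical Hawkes order flow. Earlier versions of this game replace the flow by its expectation. We keep the realized flow and consider stationary equilibria on an infinite horizon, with constant cost coefficients and bounded, Lipschitz, completely monotone kernels. Equilibria exist at every strength of interaction, and their trading rule is unique. Our main result is a phase transition as the instantaneous impact $\eta$ tends to zero. It is governed by an explicit reproduction number $R$. If $R<1$, the mean order rate stays bounded. If $R>1$, trading sustains itself: the order rate is asymptotic to an explicit multiple of $1/\eta$ that does not depend on the exogenous flow, and price fluctuations grow like $\eta^{-1/2}$. This can happen for every branching ratio above $1/2$. Finally, we let the inventory penalty be proportional to the long-run price variance. When the order size $\varepsilon$ tends to zero and $\eta=o(\varepsilon^2)$, every limit of equilibria either has no excess volatility or is exactly critical, $R=1$.
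\end{abstract}

\section{Introduction}

Liquidation models describe how to unwind a position when trading moves prices. The impact of a trade may be instantaneous, as in Almgren and Chriss \cite{AC}, or transient, as in Obizhaeva and Wang \cite{OW}. Graewe and Horst \cite{GH} allow for both forms, and Horst and Kivman \cite{HK} show that semimartingale strategies emerge when the instantaneous impact vanishes. In these models the noise against which the investors trade is given from outside.

Much of the actual order flow appears to be generated by the market itself. When Hawkes processes are fitted to market data, the branching ratio, that is, the mean number of events triggered directly by one event, is found to be close to the critical value one; see Hardiman et al.\ \cite{HBB}. The microscopic foundations of stochastic and rough volatility due to Jaisson and Rosenbaum \cite{JR15,JR16} take near-criticality as a hypothesis, and so does the recent theory of Muhle-Karbe et al.\ \cite{MORS}. Bouchaud \cite{B} reviews the proposal that markets organize themselves into a critical state and that this accounts for the excess volatility documented by Shiller \cite{Sh}. Fosset et al.\ \cite{FBB} find a phase transition in an order book model whose feedback rule is prescribed.

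The liquidation game of Fu, Horst and Xia \cite{FHX} makes it possible to ask what optimizing traders contribute to these phenomena. In that game the players' sales raise the intensity of sell orders and their purchases raise the intensity of buy orders. The authors replace the resulting child orders by their expectation and solve the game under a weak interaction condition. Expected flows are also used in the single player models of \cite{CHT,FHX2}. Alfonsi and Blanc \cite{AB} keep the realized Hawkes flow, but their investor does not excite it. Abi Jaber et al.\ \cite{ANV} and Lecl\`ere and Rosenbaum \cite{LR} study equilibria with general impact kernels and exogenous noise.

Taking expectations removes a feedback loop. An unexpected order makes prices predictable. The players respond, their response triggers further unexpected orders, and they respond again. We analyze this loop in the stationary mean-field game with constant cost coefficients and bounded, Lipschitz, completely monotone kernels. We first prove that equilibria exist and that their trading rule is unique, with no weak interaction or positive definiteness condition (Theorem \ref{thm:eq}).

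Our main result (Theorem \ref{thm:main}) determines the order rate of all equilibria when the instantaneous impact $\eta$ is small. Let $n<1$ be the branching ratio and $\gamma$ the initial impact of an order. The players answer each order by quickly trading $|\theta|$ times its size, where $\theta$ is obtained from a scalar equation. Put
\[
R=n(1+|\theta|).
\]
If $R<1$, the mean order rate stays bounded as $\eta\to0$. If $R>1$, the order rate is asymptotic to $\gamma u^*/(2\eta)$, where $u^*$ is the positive solution of
\[
(1-n)u=n|\theta|F(u)
\]
and $F$ is an explicit concave function with no parameters. The exogenous order rate has disappeared from this formula. Thus optimal trading can make a stable market self-sustaining. Price fluctuations then diverge as trading becomes cheaper (Theorem \ref{thm:price}). If impact is purely transient, this occurs for every $n>1/2$ once the inventory penalty is small enough.

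The inventory penalty is meant to measure market risk, so it is natural to tie it to the price variance that the equilibrium produces. Fixed points of this kind are familiar from the work of Danielsson et al.\ \cite{DSZ} on endogenous risk. In our game such a fixed point selects the critical value. In the limit of small orders and fast trading, a market that would be supercritical at its fundamental volatility settles exactly at $R=1$, with strictly positive excess volatility (Theorem \ref{thm:crit}). Criticality therefore holds on an open set of parameters.

We obtain the trading rule by cancelling the unstable root of a characteristic equation, a classical device for linear rational expectations models \cite{W}. Complete monotonicity guarantees that there is exactly one such root. The equilibrium flow is a nonlinear point process that need not satisfy the contraction condition of Br\'emaud and Massouli\'e \cite{BM}, and we construct it by compactness. The main difficulty is to show that a supercritical equilibrium spends almost no time in a quiet state. For this we use that the logarithm of a stationary intensity has mean growth zero, an idea from the theory of stochastic persistence \cite{SBA}. Combined with the balance of mean volumes, it identifies the limit without any Markov or ergodic property.

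We do not treat the $N$-player game, random cost coefficients or a finite liquidation deadline. Nor do we claim that the law of the equilibrium flow is unique; the limit theorems hold for every choice of equilibria.

Section \ref{sec:game} sets up the game, and Section \ref{sec:eq} solves it. The phase transition is proved in Section \ref{sec:phase}. Its consequences for volatility and criticality are derived in Section \ref{sec:vol}. Section \ref{sec:bench} contains examples.

\textbf{Notation.} Kernels are functions on $[0,\infty)$, extended by zero. We write $\|a\|_p$ for the $L^p$ norm of a kernel, $\widehat a$ for its Laplace transform and $\delta_0$ for the Dirac mass at zero. For a random measure $dZ$ we put $(a*dZ)_t=\int_{(-\infty,t)}a(t-s)\,dZ_s$. If $dZ$ is stationary with finite mean variation per unit of time, its convolutions with finite measures are well defined and associative by Fubini's theorem. Trading rates that agree $dt\otimes\bP$-a.e.\ are identified, and $\xi^\pm$ are the positive and negative parts of $\xi$. The symbol $o_P(1)$ stands for a term that tends to zero in probability. The value of the constant $C$ may change between occurrences.

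\section{The liquidation game}\label{sec:game}

\subsection{Order flow and price impact}

The market is described by an exogenous order rate $\mu>0$, an excitation kernel $\phi$ and an impact kernel $g$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The kernels $\phi$ and $g$ are completely monotone, that is,
\[
\phi(t)=\int_{(0,\infty)}e^{-yt}\,\mathfrak m_\phi(dy),\qquad g(t)=\int_{[0,\infty)}e^{-yt}\,\mathfrak m_g(dy)
\]
for nonnegative measures $\mathfrak m_\phi,\mathfrak m_g$. The functions $\phi,\phi',g,g'$ are bounded, $\gamma:=g(0)>0$ and $n:=\|\phi\|_1\in(0,1)$.
\end{ass}

The model of \cite{FHX} corresponds to $\phi(t)=\alpha e^{-\beta t}$ and $g(t)=\gamma e^{-\rho t}$. The assumption also allows for power-law decay and for permanent impact.

We measure quantities in units of the order size. The point processes $N^+$ and $N^-$ count the sell and buy orders of non-strategic traders. The players' aggregate position is $X$ and their selling rate is $\xi=-\dot X$. As in \cite{FHX}, strategic trades excite the flow in the same way as other trades, so that the intensities of $N^\pm$ are
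\begin{equation}\label{eq:int}
\zeta^\pm_t=\mu+\int_{(-\infty,t)}\phi(t-s)\left(dN^\pm_s+\xi^\pm_s\,ds\right).
\end{equation}
We call $\zeta:=\zeta^++\zeta^-$ the order rate.

\begin{definition}
A \emph{stationary market} is a jointly stationary family $(N^+,N^-,X,\xi)$ on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in\bR},\bP)$ satisfying the usual conditions, with the following properties. The $N^\pm$ are adapted simple point processes without common points and with intensities \eqref{eq:int}. The process $X$ is adapted, $\xi$ is predictable, and $dX_t=-\xi_t\,dt$. Finally, $m:=\bE[\zeta_0]<\infty$ and $\bE[X_0^2+\xi_0^2]<\infty$.
\end{definition}

Put $\bar N=N^++N^-$. The signed flow, the total volume and the unexpected parts of the flow are
\begin{align*}
dZ&=dN^+-dN^-+\xi\,dt, & d\bar Z&=d\bar N+|\xi|\,dt,\\
dM&=dN^+-dN^--(\zeta^+-\zeta^-)\,dt, & d\bar M&=d\bar N-\zeta\,dt,
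\end{align*}
with $M_0=\bar M_0=0$. Both $M$ and $\bar M$ have martingale increments with bracket $\zeta\,dt$. Hence, for $a\in L^1\cap L^2$,
\begin{equation}\label{eq:iso}
\bE\left[(a*dM)_0^2\right]=\bE\left[(a*d\bar M)_0^2\right]=\|a\|_2^2\,m .
\end{equation}
Solving \eqref{eq:int} with the resolvent $\psi=\sum_{j\ge1}\phi^{*j}\in L^1\cap L^\infty$ gives
\begin{equation}\label{eq:res}
\zeta^+-\zeta^-=\psi*(dM+\xi\,dt),\qquad \zeta=\frac{2\mu}{1-n}+\psi*(d\bar M+|\xi|\,dt).
\end{equation}

The transient impact $Y$ has the increments of $g*dZ$. That is, $dY=\gamma\,dZ+(g'*dZ)\,dt$, and we normalize $Y_0=0$. By \eqref{eq:res},
\begin{equation}\label{eq:Y}
dY=\Gamma*(dM+\xi\,dt),\qquad \Gamma:=\gamma\delta_0+G,\qquad G:=g'+\gamma\psi+g'*\psi\in L^1\cap L^\infty .
\end{equation}

\subsection{The mean-field game}

A single player is negligible and takes $Y$ as given. When she sells at rate $\widetilde\xi$, she receives the price $P^0-Y-\eta\widetilde\xi$, where the fundamental price $P^0$ is a Brownian motion with variance rate $\varsigma^2>0$. Her position $\widetilde X$ is penalized at rate $\lambda\widetilde X^2$. For constants $\eta,\lambda>0$ this leads to the cost functional of \cite{FHX},
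\[
J_T(\widetilde\xi)=\bE\left[\int_0^T\left(\eta\widetilde\xi_t^2+\widetilde\xi_tY_t+\lambda\widetilde X_t^2\right)dt\right],\qquad \widetilde X_t=X_0-\int_0^t\widetilde\xi_s\,ds .
\]
A \emph{round trip} on $[0,T]$ is a square-integrable predictable process $a$ with $\int_0^Ta_t\,dt=0$.

\begin{definition}
A stationary market is an \emph{equilibrium} if $J_T(\xi)\le J_T(\xi+a)$ for every $T>0$ and every round trip $a$ on $[0,T]$.
\end{definition}

In other words, on every interval $\xi$ is the cheapest way of getting from $X_0$ to $X_T$. The normalization of $Y$ does not affect this property. For exponential kernels, deleting $dM$ from \eqref{eq:Y} gives the impact dynamics of the mean-field game in \cite{FHX}. Here $M$ is a common noise whose intensity depends on the equilibrium through $|\xi|$.

\section{Existence and characterization of equilibria}\label{sec:eq}

We first construct the players' response to a single unexpected order. We then verify that every equilibrium is a superposition of such responses, and show that a stationary flow consistent with them exists.

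\subsection{The characteristic equation}

For $\operatorname{Re}s\ge0$ let $D(s):=s\widehat\Gamma(s)$. For $\operatorname{Re}s>0$ this reads
\[
D(s)=\frac{s^2\,\widehat g(s)}{1-\widehat\phi(s)} .
\]

\begin{lemma}\label{lem:root}
For $\eta\ge0$ and $\lambda>0$, the function $2\eta s^2+D(s)-2\lambda$ has exactly one zero $\kappa$ in $\{\operatorname{Re}s\ge0\}$. This zero is positive and simple, and it depends continuously on $(\eta,\lambda)$.
\end{lemma}

\begin{proof}
For $s\ne0$ we have $D=D_1/D_2$, where
\[
D_1(s)=\int\frac{s}{s+y}\,\mathfrak m_g(dy),\qquad D_2(s)=\frac{1-\widehat\phi(s)}{s}=\frac{1-n}{s}+\int\frac{1}{s+y}\,\frac{\mathfrak m_\phi(dy)}{y}.
\]
Let $0<\arg s\le\pi/2$. Then $D_1(s)$ and $D_2(s)$ are nonzero, $\arg D_1(s)\in[0,\arg s]$ and $\arg D_2(s)\in(-\arg s,0)$. Hence $\arg D(s)\in(0,\pi)$. Since $\operatorname{Im}s^2\ge0$, the function has no zero at $s$. By conjugation all its zeros are real. On $(0,\infty)$ we have $D_1,D_2>0$, $D_1'\ge0$ and $D_2'<0$, so that $D'>0$. Since $D(0)=0$ and $D(\infty)=\infty$, the claim follows.
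\end{proof}

For $\eta\ge0$ and $\lambda>0$ we define the constants
\[
p=\widehat\Gamma(\kappa)>0,\qquad \widetilde\gamma=\gamma+2\eta\kappa,\qquad h=\frac{2\eta}{\widetilde\gamma},\qquad \vartheta=\frac{\gamma-p}{\widetilde\gamma}
\]
and the kernels
\[
q(t)=\int_0^\infty e^{-\kappa s}G(t+s)\,ds,\qquad w=G-\kappa q,\qquad \iota(t)=\frac1he^{-t/h},
\]
with $\iota=\delta_0$ if $\eta=0$. The constant $h$ will be the players' response time. Note that $q'=-w$, $q(0)=p-\gamma$ and $(s-\kappa)\widehat q(s)=p-\widehat\Gamma(s)$. Together with $2\lambda=2\eta\kappa^2+\kappa p$ this gives
\begin{equation}\label{eq:fact}
2\eta s^2+D(s)-2\lambda=(s-\kappa)\left(2\eta s+\widetilde\gamma+\widehat w\right)=\widetilde\gamma\,(s-\kappa)(1+hs)\left(1+\widetilde\gamma^{-1}\,\widehat\iota\,\widehat w\right).
\end{equation}

The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that if $a\in L^1(\bR_+)$ and $1+\widehat a$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $\delta_0+a$ has a convolution inverse $\delta_0+r$ with $r\in L^1(\bR_+)$. By Lemma \ref{lem:root} and \eqref{eq:fact} it applies to $a=\widetilde\gamma^{-1}\iota*w$. With the corresponding $r$ we put
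\begin{equation}\label{eq:xk}
x=-\widetilde\gamma^{-1}\,\iota*(q+q*r),\qquad k_1=-\vartheta r-\widetilde\gamma^{-1}(w+w*r),\qquad k=-\vartheta\,\iota+\iota*k_1 .
\end{equation}

\begin{lemma}\label{lem:ker}
\begin{itemize}
\item[(i)] As functions of $(\eta,\lambda)\in[0,\infty)\times(0,\infty)$, the kernels $x$ and $k_1$ are continuous in $L^1$ and locally bounded in $L^\infty$.
\item[(ii)] Let $\eta>0$. Then $k\in L^1\cap L^\infty$, $x(0)=0$ and $x'=-k$. If $dk$ denotes the distributional derivative of $k$ on $\bR$, then
\begin{equation}\label{eq:foc}
2\eta\,dk+\Gamma*(\delta_0+k)+2\lambda x=p\,\delta_0 .
\end{equation}
\item[(iii)] As $\lambda\to\infty$ we have $p\to\gamma$ and $\|k\|_1\to0$, uniformly for bounded $\eta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The kernels $q$, $w$, $\iota*q$ and $a=\widetilde\gamma^{-1}\iota*w$ are continuous in $L^1$ and locally bounded in $L^\infty$. At $\eta=0$ this uses that $\iota$ is an approximate identity. Inversion is continuous in the Banach algebra $\bR\delta_0+L^1$, and $r=-a-a*r$. So $r$ has the same two properties, and the claim follows.

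(ii) Since $s\widehat q=-\widetilde\gamma\vartheta-\widehat w$, we have $\widehat k=-s\widehat x$. By \eqref{eq:fact}, the Laplace transform of the left-hand side of \eqref{eq:foc} is
\[
\widehat\Gamma-\left(2\eta s^2+D-2\lambda\right)\widehat x=\widehat\Gamma+(s-\kappa)\widehat q=p .
\]

(iii) We have $\kappa\to\infty$ uniformly. Hence $p\to\gamma$ and $\kappa q\to G$ in $L^1$. Since $\widetilde\gamma\ge\gamma$, the quantities $\vartheta$, $\|w\|_1$ and $\|r\|_1$ tend to zero.
\end{proof}

These kernels determine the equilibria.

\begin{theorem}\label{thm:eq}
Let Assumption \ref{ass} hold, and let $\eta,\lambda,\mu>0$ be arbitrary.
\begin{itemize}
\item[(i)] A stationary market is an equilibrium if and only if $X=x*dM$. In this case $\xi=k*dM$ and
\begin{equation}\label{eq:price}
d(Y_t+2\eta\xi_t)=p\,dM_t-2\lambda X_t\,dt .
\end{equation}
\item[(ii)] An equilibrium exists.
\end{itemize}
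\end{theorem}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{thm:eq}(i)]
As in \cite{FHX} we isolate the cost of a round trip. Put $L_t=2\eta\xi_t+Y_t+2\lambda\int_0^tX_s\,ds$. This process is square integrable on bounded intervals by \eqref{eq:iso} and \eqref{eq:Y}. Integration by parts gives, for every round trip $a$,
\begin{equation}\label{eq:dec}
J_T(\xi+a)-J_T(\xi)=\bE\int_0^Ta_tL_t\,dt+\bE\int_0^T\left(\eta a_t^2+\lambda\Big(\int_0^ta_s\,ds\Big)^2\right)dt .
\end{equation}
So the market is an equilibrium if and only if the first term vanishes for all $T$ and $a$.

Let $\Delta=X-x*dM$ and $O=2\eta\dot\Delta+\widetilde\gamma\Delta+w*\Delta$. Both processes are stationary, predictable and square integrable. From $q*\dot\Delta=(p-\gamma)\Delta-w*\Delta$ we get
\[
\frac{d}{dt}\left(\widetilde\gamma\Delta+w*\Delta\right)-\kappa O=\Gamma*\dot\Delta-2\lambda\Delta .
\]
We convolve \eqref{eq:foc} with $dM$ and use \eqref{eq:Y} and $\xi=k*dM-\dot\Delta$. This shows that, for some $\cF_0$-measurable $c_0$,
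\begin{equation}\label{eq:L}
L_t=c_0+pM_t-O_t+\kappa\int_0^tO_s\,ds\qquad\text{for a.e. }t\ge0 .
\end{equation}
If $\Delta=0$, then $L=c_0+pM$ is a martingale, which is \eqref{eq:price}. The first term in \eqref{eq:dec} then equals $\bE[(c_0+pM_T)\int_0^Ta_t\,dt]=0$.

Conversely, let the market be an equilibrium. Fix $s\ge0$ and $B\in\cF_s$. Testing with the round trips $1_B(1_I/|I|-1_{I'}/|I'|)$ for bounded intervals $I,I'\subset(s,\infty)$ shows that $\bE[1_BL_t]$ is a.e.\ constant on $(s,\infty)$. By \eqref{eq:L}, $\bE[1_BO_t]$ is then a.e.\ equal to a multiple of $e^{\kappa t}$ on $(s,\infty)$. It is bounded, so it vanishes. The sets $(s,t]\times B$ generate the predictable $\sigma$-field on $(0,\infty)\times\Omega$. Hence $O=0$ there, and by stationarity on all of $\bR$. Consequently
\[
0=\iota*O=\widetilde\gamma\Delta+\iota*w*\Delta .
\]
Convolving with $\delta_0+r$ gives $\Delta=0$.
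\end{proof}

\subsection{Construction of a stationary flow}

It remains to solve the system formed by \eqref{eq:int} and $\xi=k*dM$. The next lemma proves Theorem \ref{thm:eq}(ii). We allow $\lambda$ to vary because this is needed in Section \ref{sec:vol}.

\begin{lemma}\label{lem:ex}
Fix $\eta,\mu>0$. For each $\lambda>0$ the system has a solution on $[0,\infty)$ with empty past, such that $m_T(\lambda):=\frac1T\int_0^T\bE[\zeta_t]\,dt$ is continuous in $\lambda$. If $T_j\to\infty$ and $\lambda_j\to\lambda>0$, then there is an equilibrium with penalty $\lambda$ whose mean order rate is a limit point of $m_{T_j}(\lambda_j)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We use Poisson embedding as in \cite{BM}. Let $\pi^\pm$ be independent standard Poisson random measures on $\bR_+^2$. Given nonnegative predictable processes $\zeta^\pm$ with locally integrable means, put $N^\pm(dt)=\pi^\pm(dt\times[0,\zeta^\pm_t])$. Define $M$, then $\xi=k*dM$, and then new intensities by \eqref{eq:int}, with all integrals taken over $[0,t)$. If two inputs have $L^1(\bP)$ distance $d(s)$ at time $s$, the outputs have distance at most $\phi(0)(1+2\|k\|_1)\int_0^td(s)\,ds$ at time $t$. Picard iteration yields a solution with locally bounded mean. Gronwall's lemma and Lemma \ref{lem:ker}(i) give the continuity of $m_T$.

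\textbf{Step 2.} As in \eqref{eq:res},
\[
\zeta_t=2\mu\Big(1+\int_0^t\psi\Big)+(\psi*d\bar M)_t+(\psi*|\xi|)_t .
\]
Let $\bar m=\sup_{t\le T}\bE[\zeta_t]$. For $t\le T$ the martingale isometry gives $\bE[\xi_t^2]\le\|k\|_2^2\,\bar m$ and hence
\begin{equation}\label{eq:mom}
\bE[\zeta_t^2]^{1/2}\le\frac{2\mu}{1-n}+\left(\|\psi\|_2+\|\psi\|_1\|k\|_2\right)\sqrt{\bar m}.
\end{equation}
The right-hand side is also an upper bound for $\bar m$. Therefore $\bE[\zeta_t^2]$ is bounded uniformly in $t\ge0$ and locally uniformly in $\lambda$. For intervals $I$ with $|I|\le1$ it follows that $\bE[\bar N(I)^2]\le C|I|$ and
\begin{equation}\label{eq:simple}
\bE\left[\bar N(I)(\bar N(I)-1)\right]=2\,\bE\int_I\bar N(I\cap(-\infty,t))\,\zeta_t\,dt\le C|I|^{3/2}.
\end{equation}

\textbf{Step 3.} Take the solution for $\lambda_j$, extend it by zero to negative times, and shift it by an independent time that is uniform on $[0,T_j]$. The masses that the four random measures $N_j^\pm$ and $A_j^\pm(dt)=\zeta^\pm_{j,t}\,dt$ give to a bounded interval are bounded in $L^2$. So these measures are tight for the vague topology, and their masses are uniformly integrable. Along a subsequence they converge to a stationary limit $(N^\pm,A^\pm)$, and we may assume that the convergence is almost sure. By \eqref{eq:simple} and Fatou's lemma, $\bar N$ is simple.

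Let $a\in C_c((s,\infty))$, and let $\Xi$ be a bounded continuous function of finitely many integrals of the four measures against functions in $C_c((-\infty,s))$. The identity $\bE[\Xi\int a\,d(N_j^\pm-A_j^\pm)]=0$ passes to the limit. Thus $A^\pm$ is the compensator of $N^\pm$ in the filtration generated by the four limiting measures.

Convolutions of the four measures with a fixed function in $C_c$ converge in $L^1(\Omega\times I)$ for bounded $I$. The mean densities of the measures are uniformly bounded, so the same is true for convolutions with any sequence of kernels that converges in $L^1$. Hence $\xi_j\to\xi:=k*d(N^+-N^--A^++A^-)$ in $L^1(\Omega\times I)$. In the same way $\zeta_j^\pm$ converges to the right-hand side of \eqref{eq:int}, which is therefore a density of $A^\pm$. With $X=x*dM$ we obtain a stationary market by \eqref{eq:iso} and Lemma \ref{lem:ker}(ii). It is an equilibrium by Theorem \ref{thm:eq}(i). Its mean order rate is $\lim_j\bE[(A_j^++A_j^-)([0,1])]=\lim_jm_{T_j}(\lambda_j)$.
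\end{proof}

\section{From stable to self-sustained markets}\label{sec:phase}

\subsection{The phase transition}

We write $\kappa_0,p_0,x_0$ for the values of $\kappa,p,x$ at $\eta=0$, and define
\begin{equation}\label{eq:R}
\theta(\lambda)=1-\frac{p_0}{\gamma}=1-\frac{2\lambda}{\gamma\kappa_0},\qquad R(\lambda)=n\left(1+|\theta(\lambda)|\right),\qquad\text{where }D(\kappa_0)=2\lambda .
\end{equation}
By \eqref{eq:xk}, for small $\eta$ the players answer an order by trading about $|\theta|$ shares in a time of order $h$. They trade against the order if $\theta>0$ and follow it if $\theta<0$. The order and this answer together trigger $R$ new orders on average.

When orders arrive at a rate of order $1/h$, the answers to buy and sell orders overlap and partly cancel. To quantify this, let $\mathcal P^\pm$ be independent Poisson processes on $\bR_+$ with rates $u^\pm$, and put
\[
\Sigma^\pm=\sum_{s\in\mathcal P^\pm}e^{-s},\qquad F(u^+,u^-)=\bE|\Sigma^+-\Sigma^-|,\qquad F(u)=F\left(\tfrac u2,\tfrac u2\right).
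\]

\begin{lemma}\label{lem:F}
We have
\begin{equation}\label{eq:F}
F(u)=\frac2\pi\int_0^\infty\left(1-\exp\Big(-u\int_0^z\frac{1-\cos y}{y}\,dy\Big)\right)\frac{dz}{z^2}.
\end{equation}
The function $F$ is increasing. The function $f(u):=F(u)/u$, with $f(0):=1$, is continuous and strictly decreasing on $[0,\infty)$, and $1-u\le f(u)\le(2u)^{-1/2}$. For $u=u^++u^-$,
\begin{equation}\label{eq:asym}
|F(u^+,u^-)-F(u)|\le u\,|u^+-u^-|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:F} follows from $|y|=\frac2\pi\int_0^\infty(1-\cos yz)z^{-2}\,dz$ and the characteristic function of $\Sigma^+-\Sigma^-$. It shows that $F$ is increasing and strictly concave. In the symmetric case $\Sigma^+-\Sigma^-$ is centered with variance $u/2$, so $F(u)\le\sqrt{u/2}$. The minimum is subadditive in each argument, whence
\[
\bE[\Sigma^+\wedge\Sigma^-]\le u^+u^-\int_0^\infty\!\!\int_0^\infty e^{-s}\wedge e^{-t}\,ds\,dt=2u^+u^-\le u^2/2 .
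\]
Therefore $u-u^2\le F(u^+,u^-)\le u$, which completes the proof of the claims about $f$. By superposition of Poisson processes, $F(\cdot,\cdot)$ is $1$-Lipschitz in each argument. So the left-hand side of \eqref{eq:asym} is at most $u^2\wedge|u^+-u^-|\le u|u^+-u^-|^{1/2}$.
\end{proof}

When $u$ orders arrive per response time, the reproduction number is reduced to
\[
\chi(u):=n\left(1+|\theta|f(u)\right)\in[n,R].
\]
If $R>1$, we let $u^*=u^*(\lambda)$ be the unique positive solution of $\chi(u)=1$. If $R\le1$, we put $u^*=0$. We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Consider any sequence of equilibria whose parameters satisfy
\begin{equation}\label{eq:regime}
\eta\to0,\qquad\lambda\to\lambda_\infty\in(0,\infty),\qquad\inf\mu>0,\qquad\eta\mu\to0,
\end{equation}
and evaluate $\theta$, $R$ and $u^*$ at $\lambda_\infty$. Then
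\[
\bE\left|\frac{2\eta}{\gamma}\,\zeta_0-u^*\right|\longrightarrow0 .
\]
In particular, $\eta m$ has a positive limit if and only if $R>1$. If $R<1$, then $m/\mu$ stays bounded.
\end{theorem}

\begin{remark}
Condition \eqref{eq:regime} covers the case where $\eta\to0$ and everything else is fixed. For $R>1$, Lemma \ref{lem:F} gives
\[
\frac{R-1}{n|\theta|}\le u^*\le\frac{n^2\theta^2}{2(1-n)^2}.
\]
In this phase the fraction $2\mu/m$ of exogenous orders tends to zero. By \eqref{eq:mean} below, the players' share of the total volume then tends to $1-n$, whatever the impact kernel is.
\end{remark}

In the rest of this section we work along a sequence as in \eqref{eq:regime}. Then $\vartheta\to\theta$ and $h\sim2\eta/\gamma$, and we may assume $h\le1$. We have to show that
\[
U_t:=h\zeta_t
\]
converges to $u^*$. Since $\chi$ is bounded, we will repeatedly use that a uniformly bounded $o_P(1)$ term has vanishing mean.

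\subsection{A priori estimates}

The fast part of the players' response is described by the shot noise
\[
S_t=\int_{(-\infty,t)}e^{-(t-s)/h}\,(dN^+_s-dN^-_s),\qquad \bE|S_0|\le hm .
\]
We also put $b=-\phi'(0)/\phi(0)$.

\begin{lemma}\label{lem:apriori}
\begin{itemize}
\item[(i)] $\bE[U_0^2]\le C$ and $\bE[h^2(\zeta_0^+-\zeta_0^-)^2]\le Ch$.
\item[(ii)] $h\xi=-\vartheta S+h\,\iota*H$, where $H$ is stationary, $\bE[H_0^2]\le Cm$ and $\bE\sup_{0\le t\le1}|h(\iota*H)_t|^4\le Ch$.
\item[(iii)] The processes $e^{bt}\zeta_t^\pm$ are nondecreasing. For $\ell>0$ the random variable $\omega_\ell:=\log(\zeta_\ell/\zeta_0)+b\ell$ satisfies
\[
\omega_\ell\ge0,\qquad\bE[\omega_\ell]=b\ell,\qquad\sup_{0\le t\le\ell}\zeta_t\le e^{\omega_\ell}\zeta_0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:xk} and Lemma \ref{lem:ker}(i), $\|k\|_1\le C$ and $\|k\|_2\le Ch^{-1/2}$. As in \eqref{eq:mom}, equation \eqref{eq:res} gives
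\[
\bE[U_0]\le\bE[U_0^2]^{1/2}\le Ch\mu+C\,\bE[U_0]^{1/2},
\]
which proves the first bound. Moreover $\zeta^+-\zeta^-=k_2*dM$, where $k_2=\psi+\psi*k$ is bounded in $L^1\cap L^\infty$. The second bound follows from \eqref{eq:iso}.

(ii) Since $dM=dN^+-dN^--(k_2*dM)\,dt$, the decomposition holds with $H=(k_1+\vartheta k_2)*dM$. The kernel of $H$ is bounded in $L^1\cap L^\infty$. So $\bE[H_0^2]\le Cm$, and the Burkholder--Davis--Gundy inequality gives $\bE[H_0^4]\le C(\bE[\zeta_0^2]+m)\le Ch^{-2}$. By Jensen's inequality,
\[
\sup_{0\le t\le1}|(\iota*H)_t|^4\le(\iota*H^4)_0+\frac1h\int_0^1H_t^4\,dt,
\]
and the right-hand side has mean at most $Ch^{-3}$.

(iii) Completely monotone functions are log-convex. Hence $\phi(t+s)\ge e^{-bs}\phi(t)$ for $s,t\ge0$, and the monotonicity follows from \eqref{eq:int}. Since $\zeta_0\ge2\mu$ is integrable, so is $\log\zeta_0$. By stationarity, $\bE\log(\zeta_\ell/\zeta_0)=0$.
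\end{proof}

Part (iii) allows us to freeze the intensities on a short window $(0,\ell]$, where $\ell\in(0,1]$. In what follows we always let $h\to0$ first and $\ell\to0$ afterwards. Using independent uniform marks, we keep a point $t\in(0,\ell]$ of $N^\pm$ with probability $e^{-b\ell}\zeta_0^\pm/\zeta_t^\pm\le1$ and discard it otherwise. The kept points have the $\cF_0$-measurable intensities $e^{-b\ell}\zeta^\pm_0$. By Watanabe's characterization \cite[Chapter II]{Br}, they form two independent Poisson processes given $\cF_0$. Let $\nu$ and $\nu'$ be the numbers of kept and discarded points, and put
\[
\Lambda=\bE[\nu\,|\,\cF_0]=\ell e^{-b\ell}\zeta_0,\qquad\widetilde U=e^{-b\ell}U_0=h\Lambda/\ell .
\]
We denote by $\widetilde S$ and $S'$ the contributions of the kept and the discarded points to $S$. Then
\begin{equation}\label{eq:split}
S_t=e^{-t/h}S_0+\widetilde S_t+S_t'\quad\text{for }t\in(0,\ell],\qquad\int_0^\ell|S_t'|\,dt\le h\nu' .
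\end{equation}
Given $\cF_0$, the variable $\widetilde S_t$ has the law of $\Sigma^+-\Sigma^-$ for the rates $he^{-b\ell}\zeta_0^\pm$, with the points beyond $t/h$ removed. By \eqref{eq:asym},
\begin{equation}\label{eq:cond}
\left|\bE\big[|\widetilde S_t|\,\big|\,\cF_0\big]-F(\widetilde U)\right|\le\widetilde U\left(e^{-t/h}+|h(\zeta_0^+-\zeta_0^-)|^{1/2}\right).
\end{equation}
Finally, suppose that $\theta\ne0$. By Lemma \ref{lem:apriori}, both $\sup_{0\le t\le1}|h(\iota*H)_t|$ and $e^{-1/\sqrt h}|S_0|$ are of the form $h^{1/8}o_P(1)$. So with probability tending to one,
\begin{equation}\label{eq:low}
h|\xi_t|\ge|\vartheta|\left(|\widetilde S_t+S_t'|-h^{1/8}\right)^+\qquad\text{for a.e. }t\in[\sqrt h,\ell].
\end{equation}

\subsection{Two balance relations}

The first relation expresses that the mean order rate is constant in time. Taking expectations in \eqref{eq:int} gives
\begin{equation}\label{eq:mean}
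m=2\mu+nm+n\,\bE|\xi_0| .
\end{equation}

\begin{lemma}\label{lem:arith}
$\limsup\bE[U_0(1-\chi(U_0))]\le0$.
\end{lemma}

\begin{proof}
By stationarity, $\bE|S_0|=\frac1\ell\int_0^\ell\bE|S_t|\,dt$ and $\bE[\nu']=\ell(1-e^{-b\ell})m$. We apply \eqref{eq:split}, \eqref{eq:cond}, the monotonicity of $F$ and Lemma \ref{lem:apriori}(i) to get
\[
\bE|S_0|\le\bE[F(U_0)]+b\ell\,\bE[U_0]+o(1).
\]
Since $\ell$ is arbitrary, Lemma \ref{lem:apriori}(ii) yields $h\bE|\xi_0|\le|\theta|\,\bE[F(U_0)]+o(1)$. Multiplying \eqref{eq:mean} by $h$ and using $h\mu\to0$, we obtain $\bE[U_0]\le\bE[U_0\chi(U_0)]+o(1)$.
\end{proof}

This relation gives no weight to the event that $U_0$ is close to zero. To exclude that event when $R>1$, we first show that the unscaled order rate diverges.

\begin{lemma}\label{lem:ignite}
If $R>1$, then $\zeta_0\to\infty$ in probability.
\end{lemma}

\begin{proof}
Since $\zeta_0\ge2\mu$, we may pass to subsequences and assume that $\mu$ is bounded. Fix $K>0$, and let $t_1$ be the first point of $\bar N$ after time zero.

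\textbf{Step 1.} We claim that on $\{\zeta_0\le K,\ t_1\le\ell\}$, outside an event of vanishing probability,
\begin{equation}\label{eq:one}
\bar Z((0,\ell])\ge1+|\theta|-o(1).
\end{equation}
By Lemma \ref{lem:apriori}(iii), for $K'>K$ the event $\{\zeta_0\le K,\ \sup_{t\in[0,\ell]}\zeta_t>K'\}$ has probability at most $b\ell/\log(K'/K)$. Until $\zeta$ exceeds $K'$, the expected number of points in the three intervals $(0,\sqrt h]$, $(\ell-\sqrt h,\ell]$ and $(t_1,t_1+\sqrt h]$ is at most $3K'\sqrt h$. We choose $K'=h^{-1/4}$. Outside an event of vanishing probability we then have $t_1\in(\sqrt h,\ell-\sqrt h]$, and $|\widetilde S_t+S_t'|=e^{-(t-t_1)/h}$ on $(t_1,t_1+\sqrt h]$. Now \eqref{eq:low} gives
\[
\int_0^\ell|\xi_t|\,dt\ge|\vartheta|\int_0^{1/\sqrt h}\big(e^{-s}-h^{1/8}\big)^+ds\longrightarrow|\theta|,
\]
which proves \eqref{eq:one}.

\textbf{Step 2.} Since $R>1$, there are $T$ and $c$ such that $\Phi(t):=\int_t^{t+T}\phi$ satisfies $1<c<(1+|\theta|)\Phi(0)$. Choose $v_0>0$ so large that $c_1:=c/(1+c/v_0)>1$, and consider the stationary process
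\[
V=v_0+\Phi*d\bar Z .
\]
We have $Te^{-bT}\phi\le\Phi\le T\phi$, and $\mu$ is bounded and bounded away from zero. Hence $\zeta_0/C_1\le V_0\le C_1\zeta_0$ for a constant $C_1$ that does not depend on $h$, $\ell$ or $K$. The function $\Phi$ is decreasing, and $\Phi(t)-\Phi(t+\ell)\le\ell\phi(t)$. For small $\ell$, Step 1 therefore gives
\[
V_\ell\ge V_0-\ell\zeta_0+\Phi(\ell)\bar Z((0,\ell])\ge V_0-\ell\zeta_0+c\,1_B,
\]
where $B$ differs from $\{\zeta_0\le K,\ t_1\le\ell\}$ by an event of vanishing probability. If $C_1\ell<1$, it follows that
\[
\frac1{V_0}-\frac1{V_\ell}\ge\frac{c_1}{V_0^2}\,1_B-\frac{\ell\zeta_0}{(1-C_1\ell)V_0^2}.
\]
The left-hand side has mean zero. On $\{\zeta_0\le K\}$ we have $\bP(t_1\le\ell\,|\,\cF_0)\ge1-e^{-\Lambda}\ge\ell\zeta_0e^{-b\ell}(1-\ell K)$. We take expectations, divide by $\ell$, and let $h\to0$ and then $\ell\to0$. Since $\zeta_0/V_0^2\le C_1^2/\zeta_0$ is bounded, this yields
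\[
(c_1-1)\limsup\bE\left[\frac{\zeta_0}{V_0^2}\right]\le c_1\limsup\bE\left[\frac{\zeta_0}{V_0^2}1_{\{\zeta_0>K\}}\right]\le\frac{c_1C_1^2}{K}.
\]
As $K$ is arbitrary and $\zeta_0/V_0^2\ge1/(C_1^2\zeta_0)$, we conclude that $\bE[1/\zeta_0]\to0$.
\end{proof}

The second relation expresses that the mean of the logarithm of the order rate is constant in time.

\begin{lemma}\label{lem:geom}
If $R>1$, then $\limsup\bE[\log\chi(U_0)]\le0$.
\end{lemma}

\begin{proof}
Let $Q_t=\bar Z((t,t+\ell])/\ell$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:lln}
\lim_{\ell\to0}\limsup_{h\to0}E_{\ell,h}=0,\qquad\text{where }E_{\ell,h}:=\bE\left[\left(\chi(U_0)-\frac{nQ_0}{\zeta_0}\right)^+\right].
\end{equation}
Put
\[
\Theta=\frac1h\int_{\sqrt h}^\ell\left(|\widetilde S_t|-h^{1/8}\right)^+dt .
\]
By subadditivity, $\bE[|\widetilde S_t|\wedge h^{1/8}\,|\,\cF_0]\le\widetilde U\int_0^\infty e^{-s}\wedge h^{1/8}\,ds=\widetilde U\,o(1)$. Together with \eqref{eq:cond}, Lemma \ref{lem:apriori}(i) and $f(\widetilde U)\ge f(U_0)$, this gives
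\[
\bE[\Theta\,|\,\cF_0]\ge\Lambda\left(f(U_0)-o_P(1)\right).
\]
The Poincar\'e inequality \cite[Theorem 18.7]{LP} bounds the variance of a Poisson functional by the mean squared effect of adding one point, integrated against the intensity measure. Adding a point changes $\Theta$ by at most one. Hence $\operatorname{Var}(\Theta\,|\,\cF_0)\le\Lambda=\operatorname{Var}(\nu\,|\,\cF_0)$. By Lemma \ref{lem:ignite}, $\Lambda\to\infty$ in probability, and Chebyshev's inequality yields
\[
\nu/\Lambda=1+o_P(1),\qquad\Theta/\Lambda\ge f(U_0)-o_P(1).
\]
By \eqref{eq:split} and \eqref{eq:low}, $\bar Z((0,\ell])\ge\nu+|\vartheta|(\Theta-\nu')$ with probability tending to one. Dividing by $\ell\zeta_0=e^{b\ell}\Lambda$, we get
\begin{equation}\label{eq:Q}
\frac{nQ_0}{\zeta_0}\ge e^{-b\ell}\chi(U_0)-C\,\frac{\nu'}{\Lambda}-o_P(1).
\end{equation}
By Lemma \ref{lem:apriori}(iii), the compensator of the discarded points has total mass at most $\Lambda(e^{\omega_\ell+b\ell}-1)$. Since $\Lambda$ is $\cF_0$-measurable, Lenglart's inequality \cite[I.3.30]{JS} gives, for every $\delta>0$,
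\[
\bP(\nu'>\delta\Lambda)\le\delta+\bP\left(e^{\omega_\ell+b\ell}-1\ge\delta^2\right)\le\delta+\frac{2b\ell}{\log(1+\delta^2)} .
\]
The random variable in \eqref{eq:lln} is bounded by $R$. So \eqref{eq:lln} follows from \eqref{eq:Q} by letting $h$, $\ell$ and $\delta$ tend to zero in this order.

\textbf{Step 2.} Fix $T>1$. Volume traded at time $-t<0$ enters $Q_{-s}$ only for $s\in(t,t+\ell]$, and for these $s$ we have $\phi(s)\le\phi(t)$. Hence \eqref{eq:int} implies $\zeta_0\ge\int_\ell^T\phi(s)Q_{-s}\,ds$. We divide by $\zeta_0$ and take expectations. Using stationarity and the bound $\zeta_{-s}/\zeta_0\le e^{bT}$ from Lemma \ref{lem:apriori}(iii), we obtain
\[
1\ge\int_\ell^T\frac{\phi(s)}{n}\,\bE\left[\frac{nQ_{-s}}{\zeta_{-s}}\cdot\frac{\zeta_{-s}}{\zeta_0}\right]ds\ge\int_\ell^T\frac{\phi(s)}{n}\,\bE\left[\chi(U_{-s})\frac{\zeta_{-s}}{\zeta_0}\right]ds-e^{bT}E_{\ell,h}.
\]
Since $\bE\log(\zeta_{-s}/\zeta_0)=0$, Jensen's inequality shows that the expectation in the last integral is at least $\exp\bE[\log\chi(U_0)]$. By \eqref{eq:lln},
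\[
\exp\left(\limsup\bE[\log\chi(U_0)]\right)\int_0^T\frac{\phi(s)}{n}\,ds\le1 .
\]
It remains to let $T\to\infty$.
\end{proof}

A suitable combination of the two relations forces $U_0$ to concentrate.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the continuous function
\[
\Upsilon(u)=u^*\log\chi(u)+u\left(1-\chi(u)\right),\qquad u\ge0 .
\]
Lemmas \ref{lem:arith} and \ref{lem:geom} give $\limsup\bE[\Upsilon(U_0)]\le0$. If $R\le1$, then $u^*=0$ and only the first lemma is needed. From $\log\chi\ge1-1/\chi$ we get
\[
\Upsilon(u)\ge\frac{\chi(u)-1}{\chi(u)}\,\left(u^*-u\chi(u)\right).
\]
The function $u\chi(u)=n(u+|\theta|F(u))$ is strictly increasing and equals $u^*$ at $u^*$. So both factors on the right are positive for $u<u^*$, and both are negative for $u>u^*$. Thus $\Upsilon(u^*)=0$ and $\Upsilon>0$ elsewhere. Moreover $\Upsilon(u)/u\to1-n$ as $u\to\infty$. For each $\delta>0$ there is therefore a constant $C_\delta$ such that $|u-u^*|\le\delta+C_\delta\Upsilon(u)$ for all $u\ge0$. This proves $\bE|U_0-u^*|\to0$.

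Finally, \eqref{eq:mean} and Lemma \ref{lem:apriori}(ii) give
\[
\left(1-n(1+|\vartheta|)\right)m\le2\mu+C\sqrt m .
\]
If $R<1$, the factor on the left tends to $1-R>0$. Since $\inf\mu>0$, the ratio $m/\mu$ stays bounded.
\end{proof}

\section{Excess volatility and criticality}\label{sec:vol}

\subsection{Price fluctuations}

Although the buy and sell intensities agree to leading order, self-sustained trading is visible in prices.

\begin{theorem}\label{thm:price}
Under the assumptions of Theorem \ref{thm:main}, the finite-dimensional distributions of $\sqrt{2\eta/\gamma}\,(X_t,Y_t)_{t\ge0}$ converge to those of $\sqrt{u^*}\,(X_t^\infty,Y_t^\infty)_{t\ge0}$, where
\[
X_t^\infty=\int_{-\infty}^tx_0(t-s)\,dW_s,\qquad Y_t^\infty=p_0W_t-2\lambda_\infty\int_0^tX_s^\infty\,ds .
\]
Here $W$ is a two-sided Brownian motion, and $x_0$ and $p_0>0$ are evaluated at $\lambda_\infty$.
\end{theorem}

\begin{proof}
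The martingale $\sqrt h\,M$ has jumps of size $\sqrt h$. Its bracket on $[s,t]$ is $\int_s^tU_y\,dy$, which converges to $u^*(t-s)$ in $L^1$ by Theorem \ref{thm:main}. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, its increments converge in law to those of $\sqrt{u^*}\,W$. Approximation by step functions and the martingale isometry show that $\sqrt h\int a_h\,dM$ converges in law to $\sqrt{u^*}\int a\,dW$ whenever $a_h\to a$ in $L^2(\bR)$, jointly for finitely many such sequences. We have $X=x*dM$, and $x\to x_0$ in $L^2$ by Lemma \ref{lem:ker}(i). By \eqref{eq:price}, for each $t$,
\[
Y_t=pM_t-2\lambda\int_0^tX_s\,ds-2\eta(\xi_t-\xi_0)\quad\text{a.s.}
\]
The last term is negligible because $h\eta^2\bE[\xi_0^2]=h\eta^2\|k\|_2^2\,m\le Ch$.
\end{proof}

For $R>1$ and a fixed order size, price fluctuations are thus of exact order $\eta^{-1/2}$. Without the players they would not depend on $\eta$.

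The theorem can also be read as a limit of small orders. Suppose that orders have size $\varepsilon$ and that the exogenous volume per unit of time on each side is a fixed number $\bar\mu>0$. Since costs are quadratic, this is the game of Section \ref{sec:game} with $\mu=\bar\mu/\varepsilon$, position $\varepsilon X$ and impact $\varepsilon Y$. The natural measure of the players' speed is then
\begin{equation}\label{eq:tau}
\tau=\lim_{\varepsilon\to0}\frac{2\eta}{\gamma\varepsilon^2}.
\end{equation}
If $\tau\in(0,\infty)$, the impact $\varepsilon Y$ converges to a process with variance rate $p_0^2u^*/\tau$. In this regime the noise that is dropped by passing to expected flows vanishes in the limit if and only if $R\le1$.

\subsection{Endogenous risk}

We now let the penalty $\lambda$ reflect the price risk in equilibrium. By \eqref{eq:price}, the marginal transaction price $P^0-\varepsilon(Y+2\eta\xi)$ has mean quadratic variation
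\[
\sigma^2=\varsigma^2+p^2\varepsilon^2m
\]
per unit of time. In the situation just described, $\sigma^2$ converges to the variance rate of the limiting price. We call $\sigma^2-\varsigma^2$ the excess variance.

Fix a risk aversion $A>0$. An equilibrium with $\mu=\bar\mu/\varepsilon$ is \emph{risk-consistent} if
\[
\lambda=A\sigma^2 .
\]
Thus the players use a constant penalty that is based on the long-run variance; they do not adjust it to the spot variance. We write $\underline\lambda=A\varsigma^2$ for the penalty that fundamental risk alone would justify.

\begin{theorem}\label{thm:crit}
Let Assumption \ref{ass} hold, and fix $A,\varsigma,\bar\mu>0$.
\begin{itemize}
\item[(i)] A risk-consistent equilibrium exists for all $\varepsilon,\eta>0$.
\item[(ii)] Consider any sequence of risk-consistent equilibria with $\varepsilon\to0$ such that \eqref{eq:tau} holds with $\tau\in[0,\infty)$. Their penalties are bounded. Every limit point $\lambda_\infty$ satisfies $\lambda_\infty\ge\underline\lambda$ and
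\begin{equation}\label{eq:fp}
\tau(\lambda_\infty-\underline\lambda)=A\,p_0(\lambda_\infty)^2\,u^*(\lambda_\infty).
\end{equation}
\item[(iii)] If in addition $\tau=0$, then every limit point satisfies
\begin{equation}\label{eq:compl}
R(\lambda_\infty)\le1,\qquad(\lambda_\infty-\underline\lambda)\left(1-R(\lambda_\infty)\right)=0 .
\end{equation}
In particular, if $R(\underline\lambda)>1$, then $R(\lambda)\to1$ and $\liminf\sigma^2>\varsigma^2$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ker}(iii) there is $\lambda_1$, uniform for bounded $\eta$, such that $p\le2\gamma$ and $2n\|k\|_1\le(1-n)/2$ for $\lambda\ge\lambda_1$. The mean variation of $M$ has density at most $2\bE[\zeta_t]$, so $\bE|\xi|\le2|k|*\bE[\zeta]$. Inserting this into \eqref{eq:int} gives
\begin{equation}\label{eq:large}
\sup_t\bE[\zeta_t]\le\frac{4\bar\mu}{(1-n)\varepsilon}\qquad\text{for }\lambda\ge\lambda_1,
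\end{equation}
both for equilibria and for the solutions with empty past.

(i) The function $\lambda\mapsto A(\varsigma^2+p^2\varepsilon^2m_T(\lambda))-\lambda$ is continuous by Lemma \ref{lem:ex}. It is positive at $\underline\lambda$. By \eqref{eq:large} it is negative at some $\lambda_2>\underline\lambda$ that does not depend on $T$. So it has a zero $\lambda_T\in[\underline\lambda,\lambda_2]$. We apply Lemma \ref{lem:ex} along a sequence $T_j\to\infty$ for which $\lambda_{T_j}$ converges. The resulting equilibrium is risk-consistent.

(ii) We have $\lambda\ge\underline\lambda$. By \eqref{eq:large}, either $\lambda\le\lambda_1$ or $\lambda\le\underline\lambda+C\varepsilon$. So the penalties are bounded. Along a subsequence with $\lambda\to\lambda_\infty$, condition \eqref{eq:regime} holds because $\eta\mu=O(\varepsilon)$. Risk consistency means that
\[
\frac{2\eta}{\gamma\varepsilon^2}\,(\lambda-\underline\lambda)=Ap^2\,\frac{2\eta}{\gamma}\,m,
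\]
and \eqref{eq:fp} follows from Theorem \ref{thm:main}.

(iii) If $\tau=0$, then \eqref{eq:fp} gives $u^*(\lambda_\infty)=0$, that is, $R(\lambda_\infty)\le1$. If $R(\lambda_\infty)<1$, then $m\le C/\varepsilon$ along the subsequence by Theorem \ref{thm:main}. Hence $\lambda-\underline\lambda=Ap^2\varepsilon^2m\to0$. This proves \eqref{eq:compl}. If $R(\underline\lambda)>1$, then $\underline\lambda$ is not a limit point, so $R=1$ at every limit point. The last claim follows because $R$ is continuous and $\sigma^2=\lambda/A$.
\end{proof}

\section{Benchmark models}\label{sec:bench}

\subsection{General kernels}

As $\lambda$ runs from $0$ to $\infty$, so does $\kappa_0$. Since $p_0=\widehat\Gamma(\kappa_0)$,
\[
\theta(0+)=1-\frac{g(\infty)}{\gamma(1-n)},\qquad\theta(\infty)=0 .
\]
If impact is purely transient, that is, $g(\infty)=0$, then $R(0+)=2n$. For every $n\in(1/2,1)$ the market is then in the self-sustained phase when $\lambda$ is small. In the setting of Theorem \ref{thm:crit}(iii) it becomes critical whenever $A\varsigma^2$ is small. This applies, for instance, to the power laws $\phi(t)=na(1+t)^{-1-a}$ and $g(t)=\gamma(1+t)^{-a'}$ with $a,a'>0$.

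At the other extreme, $\theta$ vanishes identically if and only if $\widehat\Gamma\equiv\gamma$, which means $g(t)=\gamma(1-\int_0^t\phi)$. This is the condition of Jaisson \cite{J} under which the price is a martingale without the players. In that case they do not trade and $R=n$.

\subsection{Exponential kernels}

For the kernels $\phi(t)=\alpha e^{-\beta t}$ and $g(t)=\gamma e^{-\rho t}$ of \cite{FHX}, equation \eqref{eq:R} becomes
\[
\frac{\gamma\kappa_0^2(\kappa_0+\beta)}{(\kappa_0+\rho)(\kappa_0+\beta-\alpha)}=2\lambda,\qquad\theta=\frac{(\rho-\alpha)\kappa_0+\rho(\beta-\alpha)}{(\kappa_0+\rho)(\kappa_0+\beta-\alpha)},
\]
and $R>1$ if and only if $|\theta|>(\beta-\alpha)/\alpha$.

Suppose that $\rho\ge\alpha>\beta/2$. The derivative of $\theta$ with respect to $\kappa_0$ has the sign of
\[
-(\rho-\alpha)\kappa_0^2-\rho(\beta-\alpha)(2\kappa_0+\beta)<0 .
\]
So $\theta$ decreases from one to zero, and the players' fast response always provides liquidity. There is a unique $\kappa_c>0$ at which $\theta=(\beta-\alpha)/\alpha$, and $R>1$ if and only if
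\[
\lambda<\lambda_c:=\frac{\gamma\kappa_c(2\alpha-\beta)}{2\alpha}.
\]
For $\tau=0$, the conditions \eqref{eq:compl} and $\lambda_\infty\ge\underline\lambda$ now determine the limit. All risk-consistent equilibria satisfy
\[
\sigma^2\longrightarrow\max\left\{\varsigma^2,\frac{\lambda_c}{A}\right\},\qquad R(\lambda)\longrightarrow\min\left\{R(A\varsigma^2),1\right\}.
\]
The limiting price variance thus has a positive floor that depends neither on the fundamental volatility nor on the exogenous volume.

The values $\alpha=1$, $\beta=1.1$, $\rho=0.2$, $\gamma=1$ and $\lambda=0.3$, which appear in the simulations of \cite{FHX}, illustrate the other sign of $\theta$. Here $D(0.3)=0.63>2\lambda$, so that $\kappa_0<0.3$ and $\theta=1-0.6/\kappa_0<-1$. For small $\eta$ the players follow each order with a larger trade in the same direction, and $R>20/11$. With these kernels and this penalty, trading becomes self-sustained as $\eta\to0$.

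\end{document}
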